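# Sharp Regret Constants for Decentralized Learning in Cooperative Linear-Quadratic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents control dynamically decoupled linear systems under a joint quadratic cost. One system is unknown, and its state is communicated to the other agent. Asghari, Ouyang and Nayyar (2020) gave an $\tilde O(\sqrt T)$ regret bound for this problem. For a known horizon $T$ and almost every instance, we determine the local minimax expected regret, including its leading constant. It is asymptotic to $\kappa\log T$ if the optimal controller excites every direction of the unknown system, and to $2k\sqrt{\tau T}$ if it leaves $k\ge1$ directions unexcited. Both constants are explicit, and a dimension count decides which case is typical. One deterministic algorithm attains both constants without an initial stabilizing controller, and has $O(\sqrt T)$ regret on every stabilizable and detectable instance. As a special case, we obtain the exact constant for the single-agent linear-quadratic regulator.

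## 1 Introduction

Cooperating agents that learn while they act face two difficulties. They must pay for exploration, and they must coordinate despite having different observations. Linear-quadratic (LQ) systems are a natural setting in which to measure what this costs in multi-agent reinforcement learning (MARL).

We study the two-agent problem of Asghari, Ouyang and Nayyar (2020), abbreviated AON. System 1 is unknown, system 2 is known, and agent 1 sends its state to agent 2. Their main theorem bounds the regret by that of an auxiliary single-agent problem, which yields $\tilde O(\sqrt T)$. It leaves open whether this rate is the right one.

Often it is not. When the cost couples the systems, the optimal action of agent 1 depends on its estimate of the state of system 2. This estimate carries memory of the past, so it can excite system 1 at no extra cost. We show the following.

1. At regular instances, no policy improves on $\kappa\log T$ or $2k\sqrt{\tau T}$ in the local minimax sense, according to whether the number $k$ of unexcited directions is zero or positive (Theorem 1).
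2. One algorithm attains both constants, and has $O(\sqrt T)$ regret at every instance (Theorem 2).
3. Almost every instance is regular. For almost every instance, the regret is logarithmic exactly when $d_u^1\le\min\{d_x^2,\ d_x^1+d_u^2\}$ (Theorem 3). This includes two systems of the same size with no more inputs than states.

**Related work.** For a single agent, Simchowitz and Foster (2020) established the order $\sqrt{d_u^2d_xT}$, up to logarithmic and system-dependent factors. Ziemann and Sandberg (2022) refined the lower bound. Wang and Janson (2021, 2022) computed the asymptotics of a particular algorithm and removed the logarithms from the upper bound. Logarithmic or polylogarithmic regret is possible with suitable side information (Cassel et al., 2020; Jedra and Proutiere, 2022; Lee et al., 2024).

The closest results on rates are those of Liu (2026a,b), who classifies minimax regret for structured single-agent problems. Our dichotomy is an analogue of the identifiability criterion in Liu (2026a). Those results leave the constants undetermined. They also assume positive definite noise covariance, which the auxiliary problem lacks.

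Sharp logarithmic constants are classical for minimum-variance regulation (Lai, 1986; Lai and Wei, 1987). A trace formula like our $\kappa$ governs pure exploration (Wagenmaker et al., 2021). In the square-root regime, Colin et al. (2022) derived early exploration from an approximate model of regret. Gradina (2026) proved a sharp constant, attained by probing and then committing, for a scalar repeated-decision model without state dynamics. We know of no earlier matching $\sqrt T$ constants for LQ control with state dynamics, even for one agent.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|v\|_S^2=v^\top Sv$. Standard basis vectors are $\mathbf e_i$. Superscripts index agents and blocks. Constants $C,c>0$ may depend on the instance and change from line to line.

## 2 Problem Formulation

For $i\in\{1,2\}$, system $i$ has state in $\mathbb R^{d_x^i}$, input in $\mathbb R^{d_u^i}$, and dynamics
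$$x^i_{t+1}=A^ix^i_t+B^iu^i_t+w^i_t .$$
The noises are independent $\mathcal N(0,I)$ vectors. Let $x_t,u_t$ be the stacked state and input, and let $A=\operatorname{diag}(A^1,A^2)$ and $B=\operatorname{diag}(B^1,B^2)$. The stage cost is $c(x,u)=\|x\|_Q^2+\|u\|_R^2$, with $Q\succeq0$ and $R\succ0$.

The parameter $\theta=[A^1,B^1]$ is unknown. The agents know $A^2,B^2,Q,R,x_0$ and $T$. Agent 1 observes $x^1_{0:t}$, and agent 2 observes $x^1_{0:t}$ and $x^2_{0:t}$. Our lower bounds also allow a shared random seed $\omega$. The common information is $\mathcal F_t=\sigma(\omega,x^1_{0:t})$.

### 2.1 The problem with known dynamics

**Assumption 1.** $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.

Let $\Theta$ be the open set of $\theta$ satisfying this assumption. Let $P$ be the stabilizing solution of the Riccati equation for $(A,B,Q,R)$, and put
$$S=R+B^\top PB,\qquad K=-S^{-1}B^\top PA,\qquad L=A+BK,\qquad E=\begin{bmatrix}I_{d_x^1}\\0\end{bmatrix}.$$
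The data $(A^2,B^2,Q^{22},R^{22})$ inherit Assumption 1. Let $\tilde P,\tilde K$ be their Riccati solution and gain. The optimal decentralized average cost is
$$J=\operatorname{tr}(E^\top PE)+\operatorname{tr}\tilde P$$
(Ouyang et al., 2018).

### 2.2 The learning problem

The regret of a policy $\pi$ is
$$\mathrm{Reg}(T,\pi)=\sum_{t<T}\big[c(x_t,u_t)-J\big].$$
Even under optimal control, this sum generally fluctuates on the scale $\sqrt T$. Sharp statements therefore concern its expectation. The local minimax regret at $\theta_0\in\Theta$ is
$$\mathcal R_T(\theta_0)=\inf_\pi\ \sup_{\|\theta-\theta_0\|\le1/\log T}\mathbb E_\theta\,\mathrm{Reg}(T,\pi).$$
The policies in this infimum may know $\theta_0$.

## 3 An Auxiliary Single-Agent LQ Problem

Following AON, consider
$$y_{t+1}=Ay_t+Ba_t+Ew_t,\qquad y_0=x_0,\quad w_t=w^1_t .\tag{1}$$
An *auxiliary policy* chooses $a_t$ as a function of $(\omega,y^1_{0:t})$ that does not involve $\theta$. The agents implement it by playing
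$$u^1_t=a^1_t,\qquad u^2_t=a^2_t+\tilde K(x^2_t-y^2_t).\tag{2}$$
Then $y^1_t=x^1_t$, and both agents can compute $y^2_{t+1}=A^2y^2_t+B^2a^2_t$.

Write $v_t=a_t-Ky_t$. Part (a) below is the AON reduction in expectation. Part (b) is a converse.

**Lemma 1.** Let $\mathcal C\subset\Theta$ be compact and let $T'=T-\lceil\sqrt T\rceil$. The following hold uniformly on $\mathcal C$.

(a) For a square-integrable auxiliary policy, (2) gives $\mathbb E\,\mathrm{Reg}\le\sum_{t<T}\mathbb E\|v_t\|_S^2+C$.

(b) For every decentralized policy with finite expected regret on $\mathcal C$, there is an auxiliary policy such that $\mathbb E\,\mathrm{Reg}\ge(1-Ce^{-c\sqrt T})\sum_{t<T'}\mathbb E\|v_t\|_S^2-C$.

The agents learn from the regression $x^1_{t+1}=\theta z_t+w_t$, where
$$z_t=\begin{bmatrix}y^1_t\\a^1_t\end{bmatrix}=Zy_t+Uv_t,\qquad Z=\begin{bmatrix}I&0\\K^{11}&K^{12}\end{bmatrix},\qquad U=\begin{bmatrix}0&0\\I&0\end{bmatrix}.$$
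Under optimal control, the stationary covariances of $y_t$ and $z_t$ are
$$\Sigma=\sum_{j\ge0}L^jEE^\top(L^j)^\top,\qquad \Gamma=Z\Sigma Z^\top .$$

For a quadratic form $\varphi$ on parameter matrices, define the symmetric matrix $H_\varphi$ by $\nu^\top H_\varphi\nu=\sum_i\varphi(\mathbf e_i\nu^\top)$. Let $K'[\Delta]$ be the derivative of $K$ with respect to $\theta$ in direction $\Delta$. Put $q(\Delta)=\|S^{1/2}K'[\Delta]\Sigma^{1/2}\|^2$ and $H=H_q$. Our results involve three quantities:
$$\boxed{\,k=\dim\ker\Gamma,\qquad \tau=\|E^\top PL\Sigma^{1/2}\|^2,\qquad \kappa=\operatorname{tr}(H\Gamma^{-1})\ \text{ when }k=0.\,}$$

Call $\theta$ **regular** if, throughout a neighborhood of $\theta$, $k$ is constant and $\ker\Gamma=\ker Z^\top$. Every $\theta$ with $k=0$ is regular. If $Q$ and $R$ are block diagonal, then $K^{12}=0$ and every $\theta$ is regular with $k=d_u^1$.

**Lemma 2.** There is a matrix $N$ whose columns form a basis of $\ker\Gamma$ and satisfy $N^\top US^{-1}U^\top N=I_k$. Moreover, if $Z^\top\nu=0$, then for every vector $b$,
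$$K'[b\nu^\top]=-S^{-1}U^\top\nu\,b^\top E^\top PL.\tag{3}$$
In particular, $N^\top HN=\tau I_k$ at regular points.

Formula (3) adapts a perturbation calculation of Simchowitz and Foster (2020).

## 4 Main Results

All proofs not given here are in the appendix.

### 4.1 A lower bound for all decentralized policies

**Theorem 1.** Let $\theta_0$ be regular, and evaluate $k,\tau,\kappa$ at $\theta_0$. Then
$$\liminf_{T\to\infty}\frac{\mathcal R_T(\theta_0)}{\log T}\ge\kappa\quad\text{if }k=0,\qquad\quad \liminf_{T\to\infty}\frac{\mathcal R_T(\theta_0)}{\sqrt T}\ge2k\sqrt\tau\quad\text{if }k\ge1 .$$

### 4.2 An algorithm that attains the lower bound

Each agent runs the following auxiliary policy, with a fixed measurable rule for ties, and acts by (2). A *supervisor* keeps the state under control and labels some steps *normal*. At a normal step, a *learner* plays $a_t=\hat K_ty_t+\xi_t$. At other steps we set $\xi_t=0$.

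**The supervisor.** List all pairs $(F,h)$ of a rational gain and a positive integer, with repetitions allowed, so that the $j$-th pair has $\|F\|,h\le j$. Let $(F_i,h_i)$ be the $j$-th pair whenever $i$ is an odd multiple of $2^{j-1}$. Each pair then recurs periodically, and $\|F_i\|,h_i\le1+\log_2i$.

A pointer $i$ starts at 1. A *trial* applies $a=F_iy$ for $h_i$ steps. It *fails* if the final value of $\|y\|$ exceeds half the initial value, and in that case $i$ increases by one. When no trial is running, step $t$ is normal if either

- $t=0$ or the previous step was normal, and $\|y_t\|\le t^2$; or
- a trial has just ended, and $\|y_t\|\le t$.

Otherwise a new trial starts.

**The learner.** Let $\ell_t=\log(t+3)$. Set $K_t(\vartheta)=K(\vartheta)$ if $\vartheta\in\Theta$ and $\|K(\vartheta)\|\le\ell_t$, and $K_t(\vartheta)=0$ otherwise. Define
$$V_t=I+\sum_{s<t}z_sz_s^\top,\qquad\hat\theta_t=\Big(\sum_{s<t}x^1_{s+1}z_s^\top\Big)V_t^{-1},\qquad\hat\theta_{-1}=0 .$$
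Put $T_0=\lceil T^{2/5}\rceil$, $n=\lceil T^{3/5}\rceil$, $T_1=T_0+n$ and $g=\lceil T^{1/20}\rceil$.

> **Algorithm 1.**
>
> **Phase I (certainty equivalence).** Use $\hat K_t=K_t(\hat\theta_{t-1})$, and let $\hat Z_t$ be $Z$ with $\hat K_t$ in place of $K$. Let $\nu_t$ be a unit eigenvector for $\lambda_{\min}(V_t)$. If $\lambda_{\min}(V_t)<\sqrt t$, *probe* with $\xi_t=\pm U^\top\nu_t$, using the sign of $\nu_t^\top\hat Z_ty_t$. Otherwise set $\xi_t=0$.
>
> **Test at time $T_0$.** Put $\bar\theta=\hat\theta_{T_0}$. Switch to Phase II if $\bar\theta\in\Theta$ and $\Gamma(\bar\theta)$ has an eigenvalue at most $1/\ell_T$. Otherwise remain in Phase I until the end.
>
> **Phase II (pulses), $T_0\le t<T_1$.** Use $\hat K_t=K_t(\bar\theta)$.
> - Let $\mathcal V$ be spanned by the eigenvectors of $\Gamma(\bar\theta)$ with eigenvalue at most $1/\ell_T$. With $\bar S=S(\bar\theta)$, let $\bar\Pi$ be the orthogonal projector onto $\bar S^{-1/2}U^\top\mathcal V$.
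> - Let $\bar\tau=\tau(\bar\theta)$ if this lies in $[1/\ell_T,\ell_T]$, and $\bar\tau=1$ otherwise. Put $m=\lceil\sqrt{\bar\tau T}\rceil$.
> - Use each column of $\bar S^{-1/2}\bar\Pi$ as $\xi_t$ exactly $m$ times, at times $T_0,T_0+g,\dots$, dropping any pulses that do not fit. At all other times set $\xi_t=0$.
>
> **Phase III (commitment), $t\ge T_1$.** Compute $\tilde\theta$ like $\hat\theta$, using only Phase II data. Use $\hat K_t=K_t(\tilde\theta)$ and $\xi_t=0$.

Searching a dense list of gains goes back to Mårtensson (1985). Hysteresis and an eigenvalue test for exploration appear in Jedra and Proutiere (2022). Phases II and III follow the early-exploration principle of Colin et al. (2022) and Gradina (2026).

**Theorem 2.** Algorithm 1 has the following guarantees for $\theta\in\Theta$.

(a) If $k=0$, then $\mathbb E\,\mathrm{Reg}\le\kappa\log T+C$.

(b) If $\theta$ is regular, $k\ge1$ and $\tau>0$, then $\mathbb E\,\mathrm{Reg}\le2k\sqrt{\tau T}+CT^{0.46}$.

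(c) In all cases, $\mathbb E\,\mathrm{Reg}\le C\sqrt T$. Moreover, for every $p>0$ and $\delta\in(0,1/e)$, with probability at least $1-\delta-C_pT^{-p}$,
$$\mathrm{Reg}\le C\log(1/\delta)\sqrt T .$$

In (a) and (b), the constant $C$ is locally uniform in $\theta$.

Theorems 1 and 2, with the continuity of $\kappa$ and $\tau$, give the exact asymptotics.

**Corollary 1.** At a regular $\theta_0$,
$$\mathcal R_T(\theta_0)=\begin{cases}(\kappa+o(1))\log T&\text{if }k=0,\\[2pt](2k\sqrt\tau+o(1))\sqrt T&\text{if }k\ge1\text{ and }\tau>0.\end{cases}$$

The proofs allow system 2 to be absent. Then $E=I$, every point is regular, $k=d_u$, and $L\Sigma L^\top=\Sigma-I$.

**Corollary 2.** For the single-agent regulator with unknown $(A,B)$, at every point satisfying Assumption 1 and $PL\ne0$,
$$\mathcal R_T\sim2d_u\sqrt{T\operatorname{tr}\big(P(\Sigma-I)P\big)}.$$

### 4.3 Which regime is typical

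**Theorem 3.** Fix positive dimensions, and consider all stabilizable data $(A^1,B^1,A^2,B^2,Q,R)$ with $Q,R\succ0$. Outside a relatively closed set of Lebesgue measure zero, $\theta$ is regular, $\tau>0$, and
$$k=\max\big\{0,\ d_u^1-\min\{d_x^2,\ d_x^1+d_u^2\}\big\}.$$
Outside the same set, $\kappa>0$ whenever $k=0$.

### 4.4 Extension to more than two agents

AON also consider many agents, where those with unknown systems broadcast their states and the others are silent. Merge the unknown systems into system 1 and the known ones into system 2. Replace $\tilde K$ and $\tilde P$ by the block-diagonal matrices of local gains and local Riccati solutions.

Given the common information, the private deviations of different silent agents are independent and centered. The proof of Lemma 1 therefore applies to each of them separately, and Theorem 2 holds unchanged. If exactly one system is unknown, Theorem 1 holds as well. With several unknown systems, merging discards known block structure, and we do not claim optimality.

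## 5 Key Steps in the Proofs of Theorems 1 and 2

**Step 1: Reducing regret to control error.** By Lemma 1, it suffices to study $\sum_t\|v_t\|_S^2$. If $k=0$, the information at time $t$ is about $t\Gamma$. The resulting loss is about $\kappa/t$ per step.

**Step 2: Separating exploration from gain error.** If $k\ge1$, we regress the unexcited coordinates $N^\top z_t$ on the excited ones, along the realized trajectory. Let $\mathcal M$ be the $k\times k$ Gram matrix of the residuals. Pythagoras' theorem splits the loss into $\operatorname{tr}\mathcal M$ and an estimation error.

Under a Gaussian prior, the posterior covariance in the unexcited directions is essentially $\mathcal M^{-1}$, whatever the policy. Lemma 2 then gives, to leading order, the lower bound
$$\operatorname{tr}\mathcal M+\tau T\operatorname{tr}\mathcal M^{-1}\ \ge\ 2k\sqrt{\tau T}.$$
Using the realized residuals matters, because a constant gain error costs regret but adds nothing to $\mathcal M$.

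**Step 3: Attaining equality.** Equality requires $\mathcal M=\sqrt{\tau T}\,I$. Phase II produces this matrix within $o(T)$ steps, at cost $k\sqrt{\tau T}$ to leading order.

## 6 Examples

Take two scalar integrators with $A=B=R=I_2$ and
$$Q=\tfrac1{12}\begin{bmatrix}11&-5\\-5&11\end{bmatrix},\qquad\text{so that}\qquad K=\tfrac1{12}\begin{bmatrix}-7&1\\1&-7\end{bmatrix}.$$
Since $L^{21}\ne0$, we have $\Sigma\succ0$. Since $K^{12}\neq0$, the matrix $Z$ is invertible. Thus $k=0$, and the expected regret of Algorithm 1 is $O(\log T)$.

The numerical experiment of AON has block-diagonal $Q$ and $R$, so $k=3$ there. Corollary 1 gives $\mathcal R_T\sim6\sqrt{\tau T}$, consistent with the square-root growth they report.

## 7 Conclusion

For almost every instance of this MARL problem, we have identified the optimal expected regret to first order. Coupling through the cost can reduce it from order $\sqrt T$ to order $\log T$.

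Three limitations remain. The square-root constant uses knowledge of $T$, although Phase I alone attains the logarithmic constant without it. At nonregular points, and when $k\ge1$ and $\tau=0$, we prove only the $O(\sqrt T)$ bound. Finally, the supervisor can make the lower-order constants very large.

---

# Appendix

**Outline.** Appendix A collects preliminary facts. Appendix B proves Lemmas 1 and 2. Appendices C, D and E prove Theorems 1, 2 and 3.

## A Preliminaries

Constants in this section are uniform on a compact set $\mathcal C\subset\Theta$.

**(P1) Smoothness and stability.** The Riccati map has derivative $Y\mapsto L^\top YL$ at $P$, and $L$ is stable. By the implicit function theorem, $P,K,S,\Sigma,\Gamma,H,\tau$ are real analytic in the data. A quadratic Lyapunov function gives $c>0$ and $\rho<1$ such that any product of $j$ matrices, each within $c$ of $L$, has norm at most $C\rho^j$.

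**(P2) Finite horizons.** The Riccati iterates $P_j$ started at $P_0=0$ increase to $P$. Dini's theorem makes the convergence uniform. By (P1), a fixed power of the Riccati map contracts near $P$. Hence $\|P-P_j\|\le Ce^{-cj}$, and likewise for $\tilde P_j$.

**(P3) Second moments.** If the rows of a random matrix $\Delta$ satisfy $\mathbb E\Delta_i^\top\Delta_j=\mathbf 1_{\{i=j\}}Y$, then $\mathbb E\varphi(\Delta)=\operatorname{tr}(H_\varphi Y)$. The martingale sum $\sum_sw_sz_s^\top$ has this property with $Y=\mathbb E\sum_sz_sz_s^\top$.

**(P4) Concentration.** Each of the following events has probability at most $e^{-u}$.

- For adapted $b_s$ and a constant $b>0$: $\sum b_s^\top w_s>\sqrt{2bu}$ and $\sum\|b_s\|^2\le b$. This is the exponential martingale bound.
- For a coordinate $i$: $\|\sum_{s<t}w_{s,i}z_s\|^2_{V_t^{-1}}>\log\det V_t+2u$ (Abbasi-Yadkori et al., 2011, Theorem 1).
- For a standard Gaussian vector $w$ and $Y\succeq0$: $w^\top Yw>\operatorname{tr}Y+2\|Y\|\sqrt u+2\|Y\|_{\rm op}u$ (Hsu et al., 2012).

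**Lemma 3.** Let $\mathcal D_t=1+\sum_{s<t}\|v_s\|^2$. For any auxiliary policy and any integer interval $\mathcal I\subseteq[0,t)$ of length $l$,
$$\Big\|\sum_{\mathcal I}y_sy_s^\top-l\Sigma\Big\|+\Big\|\sum_{\mathcal I}z_sz_s^\top-l\Gamma\Big\|\le C\big(\beta+\mathcal D_t+\sqrt{l\mathcal D_t}\big),$$
where $\beta$ is a random variable with $\|\beta\|_{L^p}\le C_p\sqrt l$ for all $p$.

*Proof.* Let $y_s^*=\sum_{j<s}L^{s-1-j}Ew_j$ and $\beta=\|\sum_{\mathcal I}y^*_sy_s^{*\top}-l\Sigma\|$. Each entry inside this norm is a quadratic polynomial in Gaussians. It has mean $O(1)$ and variance $O(l)$, because covariances decay geometrically. Gaussian hypercontractivity gives the moment bound.

Next, $y_s-y_s^*=L^sx_0+\sum_{j<s}L^{s-1-j}Bv_j$. Young's convolution inequality gives
$$\sum_{s<t}\big(\|y_s-y_s^*\|^2+\|z_s-Zy_s^*\|^2\big)\le C\mathcal D_t.$$
Expand the outer products and apply Cauchy–Schwarz, using $\sum_{\mathcal I}\|y_s^*\|^2\le C(l+\beta)$. ∎

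## B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Completing the square in the Riccati equation gives
$$c(y_t,a_t)=\|v_t\|_S^2+\|y_t\|_P^2-\|y_{t+1}\|_P^2+2(Ay_t+Ba_t)^\top PEw_t+\|Ew_t\|_P^2.\tag{4}$$

(a) The deviation $\tilde x_t=x_t^2-y_t^2$ satisfies $\tilde x_{t+1}=(A^2+B^2\tilde K)\tilde x_t+w_t^2$ and $\tilde x_0=0$. It is centered and independent of $(y,a)$. With $\tilde Q=Q^{22}+\tilde K^\top R^{22}\tilde K$,
$$c(x_t,u_t)=c(y_t,a_t)+\|\tilde x_t\|^2_{\tilde Q}+2y_t^\top Q\begin{bmatrix}0\\\tilde x_t\end{bmatrix}+2a_t^\top R\begin{bmatrix}0\\\tilde K\tilde x_t\end{bmatrix}.\tag{5}$$
The cross terms have mean zero. (Lemma 5 of AON omits them, but they need not vanish pathwise, so we retain them.) The Lyapunov equation for $\tilde P$ gives $\mathbb E\|\tilde x_t\|_{\tilde Q}^2\le\operatorname{tr}\tilde P$. Summing (4) and (5) proves (a).

(b) Since system 2 is known, $x_t^2$ and $u_t^2$ are functions of $(\omega,x^1_{0:t},w^2_{0:t-1})$ that do not involve $\theta$. Also, $w^2$ is independent of $(\omega,x^1)$. Integrating out $w^2$, with value zero where the integral is undefined, gives a version of $a_t=\mathbb E[u_t\mid\mathcal F_t]$ that does not involve $\theta$. The corresponding solution of (1) is $y_t=\mathbb E[x_t\mid\mathcal F_t]$.

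Put $\tilde x_t=x_t^2-y_t^2$ and $\tilde u_t=u_t^2-a_t^2$. By orthogonality,
$$\mathbb Ec(x_t,u_t)=\mathbb Ec(y_t,a_t)+\mathbb E\big[\|\tilde x_t\|^2_{Q^{22}}+\|\tilde u_t\|^2_{R^{22}}\big].$$
We have $\tilde x_{t+1}=A^2\tilde x_t+B^2\tilde u_t+w^2_t$ with a nonanticipating input. Dynamic programming and (P2) bound the total of the bracketed terms below by $\sum_{j<T}\operatorname{tr}\tilde P_j\ge T\operatorname{tr}\tilde P-C$.

For the auxiliary cost, use (4) before $T'$ and dynamic programming from $T'$ on. This gives
$$\mathbb E\,\mathrm{Reg}\ge\sum_{t<T'}\mathbb E\|v_t\|_S^2-\|P-P_{T-T'}\|\,\mathbb E\|y_{T'}\|^2-C.$$
Stability of $L$ gives $\mathbb E\|y_{T'}\|^2\le C\,\mathbb E\mathcal D_{T'}$. Now apply (P2). ∎

**Proof of Lemma 2.** If $U^\top\nu=0$, then $\nu=(\alpha,0)$ and $\nu^\top\Gamma\nu=\alpha^\top E^\top\Sigma E\alpha\ge\|\nu\|^2$. So $US^{-1}U^\top$ is positive definite on $\ker\Gamma$, and $N$ exists.

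Use dots for derivatives in the direction $b\nu^\top$. We have $\dot B=Eb\nu^\top U$ and $\dot A+\dot BK=Eb\nu^\top Z=0$, so $\dot L=B\dot K$. Differentiate the identities
$$P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0.\tag{6}$$
In the first, the terms in $\dot K$ cancel by the second. This leaves $\dot P=L^\top\dot PL$, so $\dot P=0$. The second then gives $S\dot K=-\dot B^\top PL$, which is (3).

Summing over $b=\mathbf e_i$ yields $\nu^\top H\nu=\tau\,\nu^\top US^{-1}U^\top\nu$ on $\ker Z^\top$. This proves the last claim. ∎

## C Proof of Theorem 1

Regressing a policy's actions on its states is a device used by Simchowitz and Foster (2020). We combine it with the exact Gaussian posterior.

**Lemma 4.** Let $\theta$ have independent Gaussian rows with common covariance $Y$, and suppose $\mathbb P(\theta\notin\mathcal B)\le\varepsilon^2$. Let $\varphi\ge0$ be a quadratic form. Suppose a bounded vector-valued function $f$ satisfies
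$$\|f(\theta)-f(\theta')\|^2\ge\varphi(\theta-\theta')-\varepsilon\|\theta-\theta'\|^2\qquad(\theta,\theta'\in\mathcal B).$$
Then $\mathbb E[\mathbf 1_{\mathcal B}\|f(\theta)\|^2]\ge\operatorname{tr}((H_\varphi-C\varepsilon I)Y)$, where $C$ depends only on $\varphi$ and the dimensions.

*Proof.* Let $\theta'$ be an independent copy of $\theta$. Expanding the square shows that
$$\mathbb E[\mathbf 1_{\mathcal B}\|f(\theta)\|^2]\ge\tfrac12\mathbb E\big[\mathbf 1_{\{\theta,\theta'\in\mathcal B\}}\|f(\theta)-f(\theta')\|^2\big].$$
By (P3), $\frac12\mathbb E\varphi(\theta-\theta')=\operatorname{tr}(H_\varphi Y)$. Inserting the indicator loses at most $C\varepsilon\operatorname{tr}Y$, by Cauchy–Schwarz and Gaussian fourth moments. The term $\varepsilon\|\theta-\theta'\|^2$ also costs at most $C\varepsilon\operatorname{tr}Y$. ∎

### Step 1: A Bayesian problem

Put $r=1/\log T$, $\lambda=r^{-4}$ and $\mathcal B=\{\|\theta-\theta_0\|\le r\}$. We may restrict to policies whose expected regret on $\mathcal B$ is at most $Cb_T$, where $b_T=\log T$ if $k=0$ and $b_T=\sqrt T$ otherwise. For large $C$, all other policies already satisfy the bound.

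Lemma 1(b) supplies an auxiliary policy with $\mathbb E_\theta\mathcal D_{T'}\le Cb_T$ on $\mathcal B$. All limits below are uniform over these policies.

Give $\theta$ independent Gaussian entries with mean $\theta_0$ and variance $1/\lambda$. Then $\mathbb P(\theta\notin\mathcal B)\to0$. By Lemma 1(b), it suffices to bound from below
$$\mathcal L=\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_{t<T'}\|a_t-K(\theta)y_t\|^2_{S(\theta)}\Big].$$

The likelihood is proportional to $\exp(-\frac12\sum_{s<t}\|x^1_{s+1}-\theta z_s\|^2)$, and each $z_s$ is a function of the observations. So, given $\mathcal F_t$, the rows of $\theta$ are independent Gaussians with covariance $\bar V_t^{-1}$, where
$$\bar V_t=\lambda I+\sum_{s<t}z_sz_s^\top.$$
Fix a small $\varepsilon>0$. Markov's inequality gives $\mathbb P(\theta\notin\mathcal B\mid\mathcal F_t)\le\varepsilon^2$ with probability $1-o(1)$, uniformly in $t$. In the rest of this appendix, system matrices without an argument are evaluated at $\theta_0$, and $C$ does not depend on $\varepsilon$.

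### Step 2: The case $k=0$

Let $t_j=\lceil(1+\varepsilon)^j\log^5T\rceil$. Consider the blocks $\mathcal I_j=[t_j,t_{j+1})$ with $t_{j+1}\le T'$, and let $l_j$ be their lengths. By Lemma 3 and continuity,
$$\hat\Sigma_j:=l_j^{-1}\sum_{\mathcal I_j}y_ty_t^\top\to\Sigma,\qquad \bar V_{t_{j+1}}/t_{j+1}\to\Gamma$$
in probability, uniformly in $j$.

Condition on $\mathcal F_{t_{j+1}}$, and set $f(\theta)=l_j^{-1/2}\big(S^{1/2}(a_t-K(\theta)y_t)\big)_{t\in\mathcal I_j}$. Then
$$\|f(\theta)-f(\theta')\|^2=\|S^{1/2}(K(\theta)-K(\theta'))\hat\Sigma_j^{1/2}\|^2.$$
On $\mathcal B$ we have $K(\theta)-K(\theta')=K'[\theta-\theta']+O(r\|\theta-\theta'\|)$. Hence Lemma 4 applies with $\varphi=q$, on an $\mathcal F_{t_{j+1}}$-measurable event of probability $1-o(1)$.

Since $S(\theta)\succeq(1-Cr)S$ on $\mathcal B$, block $j$ contributes at least $(\kappa-C\varepsilon-o(1))\,l_j/t_{j+1}$ to $\mathcal L$. Finally,
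$$\sum_j\frac{l_j}{t_{j+1}}=(1+o(1))\frac{\varepsilon\log T}{(1+\varepsilon)\log(1+\varepsilon)}.$$
Let $T\to\infty$ and then $\varepsilon\to0$.

### Step 3: The case $k\ge1$

Assume $\tau>0$, since otherwise $\mathcal L\ge0$ suffices. Take $N$ from Lemma 2. Take $W$ whose columns form a basis of the range of $\Gamma$, with $W^\top\Gamma W=I$. Put $\zeta_t=N^\top z_t$ and $\chi_t=W^\top z_t$.

*The relation imposed by optimal control.* Near $\theta_0$, define
$$\Psi(\theta)=N^\top\Gamma(\theta)W\,(W^\top\Gamma(\theta)W)^{-1},\qquad N_\theta=N-W\Psi(\theta)^\top.$$
The matrix $N_\theta^\top\Gamma(\theta)N_\theta$ is a Schur complement. It vanishes because the rank of $\Gamma(\theta)$ is constant. Regularity then gives $N_\theta^\top Z(\theta)=0$. Consequently, on $\mathcal B$,
$$\|\zeta_t-\Psi(\theta)\chi_t\|^2=\|N_\theta^\top Uv_t\|^2\le(1+Cr)\|v_t\|^2_{S(\theta)},\tag{7}$$
where $v_t=a_t-K(\theta)y_t$.

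Differentiate $N_\theta^\top Z(\theta)=0$ at $\theta_0$, where $\Psi=0$. This gives $\Psi'[\Delta]W^\top Z=N^\top UK'[\Delta]$. The rows of $W^\top Z\Sigma^{1/2}$ are orthonormal, so
$$\varphi(\Delta):=\|\Psi'[\Delta]\|^2=\|N^\top UK'[\Delta]\Sigma^{1/2}\|^2.$$
By (3) and the normalization of $N$,
$$N^\top H_\varphi N=\tau I.\tag{8}$$

*Splitting the loss.* With sums over $t<T'$, set
$$G=\sum\chi_t\chi_t^\top,\qquad\hat\Psi=\Big(\sum\zeta_t\chi_t^\top\Big)G^{-1},\qquad\mathcal M=\sum(\zeta_t-\hat\Psi\chi_t)(\zeta_t-\hat\Psi\chi_t)^\top.$$
Lemma 3 gives $T^{-1}\sum z_tz_t^\top\to\Gamma$ in probability. Hence the $\mathcal F_{T'}$-measurable event
$$\mathcal G=\big\{G\succeq(1-\varepsilon)TI,\ \ \|\hat\Psi\|\le\varepsilon,\ \ \mathbb P(\theta\notin\mathcal B\mid\mathcal F_{T'})\le\varepsilon^2\big\}$$
has probability $1-o(1)$. On $\mathcal G$, orthogonality of least-squares residuals gives
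$$\sum\|\zeta_t-\Psi(\theta)\chi_t\|^2\ge\operatorname{tr}\mathcal M+(1-\varepsilon)T\|\Psi(\theta)-\hat\Psi\|^2.\tag{9}$$
For large $T$, Lemma 4 with $f=\Psi-\hat\Psi$ gives, on $\mathcal G$,
$$\mathbb E\big[\mathbf 1_{\mathcal B}\|\Psi(\theta)-\hat\Psi\|^2\mid\mathcal F_{T'}\big]\ge\operatorname{tr}\big((H_\varphi-C\varepsilon I)\bar V_{T'}^{-1}\big).\tag{10}$$

*Bounding the posterior covariance.* Change basis by $\Phi=[W,\ N-W\hat\Psi^\top]$. Then
$$\Phi^\top\bar V_{T'}\Phi=\operatorname{diag}(G,\mathcal M)+\lambda\Phi^\top\Phi,\qquad cI\preceq\Phi^\top\Phi\preceq CI .$$
So the inverse of $\Phi^\top\bar V_{T'}\Phi$ has first diagonal block at most $G^{-1}$, and second diagonal block at least $(\mathcal M+C\lambda I)^{-1}$. By (8), and Young's inequality for the off-diagonal blocks,
$$\Phi^\top(H_\varphi-C\varepsilon I)\Phi\succeq\operatorname{diag}\big(-C\varepsilon^{-1}I,\ (\tau-C\varepsilon)I\big).$$
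The right side of (10) is therefore at least $(\tau-C\varepsilon)\operatorname{tr}(\mathcal M+C\lambda I)^{-1}-C/(\varepsilon T)$.

Combining this with (7) and (9) gives
$$(1+Cr)\mathcal L\ge(1-\varepsilon)\,\mathbb E\Big[\mathbf 1_{\mathcal G}\big(\operatorname{tr}\mathcal M+(\tau-C\varepsilon)T\operatorname{tr}(\mathcal M+C\lambda I)^{-1}\big)\Big]-C/\varepsilon.$$
Apply the arithmetic–geometric mean inequality to each of the $k$ eigenvalues of $\mathcal M+C\lambda I$. The expression multiplying $\mathbf 1_{\mathcal G}$ is at least $2k\sqrt{(\tau-C\varepsilon)T}-C\lambda$. Divide by $\sqrt T$, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

## D Proof of Theorem 2

All estimates are uniform on a compact set $\mathcal C\subset\Theta$. An event indexed by $t$ holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(t^{-p})$ for every $p$. We write $X\prec t^a$, or $X=O_\prec(t^a)$, if $\|X\|_{L^p}\le C_{p,\varepsilon}t^{a+\varepsilon}$ for all $p\ge1$ and $\varepsilon>0$.

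Such bounds can be added and multiplied, by the Minkowski and Hölder inequalities. If $X\prec t^a$, then $\|X\|\le t^{a+\varepsilon}$ w.o.p. for every $\varepsilon>0$. The converse holds whenever $X\prec t^b$ for some $b$. Thus, once polynomial bounds are known, events whose complements hold w.o.p. can be discarded.

### Step 1: The supervisor

**Lemma 5.** For any adapted learner with $\|\hat K_t\|\le\ell_t$ and $\|\xi_t\|\le C$, we have $y_t,a_t\prec t^3$. The longest run of non-normal steps in $[0,t]$ has length $O_\prec(1)$.

Algorithm 1 meets these conditions because $\bar S\succeq R$.

*Proof.* By stabilizability and compactness, each $\theta\in\mathcal C$ has a pair $(F,h)$, from a fixed finite set, with $\|(A+BF)^h\|<1/4$. A trial of this pair started at time $s$ has $\|y_s\|>s$ and
$$\|y_{s+h}\|\le\|y_s\|/4+C\max_{s\le j<s+h}\|w_j\|.$$
Let $\sigma\ge2$ be the least integer such that $\|w_j\|\le c_0j$ for all $j\ge\sigma$. For small $c_0$, such a trial cannot fail if $s\ge\sigma$. Gaussian tails give $\mathbb P(\sigma>s)\le Ce^{-cs^2}$.

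The pair recurs periodically, so the pointer never exceeds $\sigma+C$. Hence at most $\sigma+C$ trials fail, and every trial has length and gain at most $C\log\sigma$.

Let $\bar w=1+\sup_j\|w_j\|/(j+1)$ and $b_t=\max\{1,\|y_t\|/(\bar w(t+3)^3)\}$. Initially, and after each normal step, $b_t\le C$. A complete successful trial does not increase $b_t$. Any single step of a trial multiplies it by at most $C\log\sigma$. Therefore
$$\|y_t\|\le\Xi(t+3)^3,\qquad\Xi=\bar w\exp(C\sigma\log^2\sigma).$$
All moments of $\Xi$ are finite. The gain used at time $t$ is at most $C\ell_t$, which gives the bound on $a_t$.

Every trial started after time 0 has $\|y\|>1$. So a run within $[0,t]$ contains at most $C\log(\Xi(t+3))$ successful trials in a row. Its length is at most $C\sigma\log\sigma\,\log(\Xi(t+3))\prec1$. ∎

### Step 2: Consistency of Phase I

In Steps 2 and 3 we analyze the process that remains in Phase I forever.

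**Lemma 6.** Step $t$ is normal w.o.p., and
$$\hat\theta_t-\theta\prec t^{-1/4},\qquad y_t\prec1,\qquad\mathcal D_t\prec t^{9/10}.$$

*Proof.* *Counting probes.* Write $\nu_s=(\alpha,\eta)$ and put $\gamma_s=|\nu_s^\top\hat Z_sy_s|+\|\eta\|^2$. At a probing step, the choice of sign gives $|\nu_s^\top z_s|=\gamma_s$.

Both $\nu_s$ and $\hat Z_s$ are $\mathcal F_{s-1}$-measurable. Given $\mathcal F_{s-1}$, the variable $\nu_s^\top\hat Z_sy_s$ is Gaussian with standard deviation
$$\|\alpha+(\hat K_s^{11})^\top\eta\|\ge1-(1+\ell_s)\|\eta\|.$$
For large $s$, either $\|\eta\|^2\ge s^{-1/10}$ or this standard deviation is at least $1/2$. Thus $\mathbb P(\gamma_s<s^{-1/10}\mid\mathcal F_{s-1})\le Cs^{-1/10}$. By Azuma's inequality, w.o.p. at most $Ct^{9/10}$ times $s<t$ have $\gamma_s<s^{-1/10}$.

At every other probing step before $t$,
$$\frac{\det V_{s+1}}{\det V_s}=1+z_s^\top V_s^{-1}z_s\ge1+\frac{\gamma_s^2}{\sqrt s}\ge1+t^{-7/10}.$$
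Lemma 5 gives $\log\det V_t\le C\log t$ w.o.p., so there are at most $Ct^{7/10}\log t$ such steps. In total, w.o.p. there are at most $Ct^{9/10}$ probes before $t$.

*Estimation.* By Lemma 5, w.o.p. the interval $[t/2,t)$ contains at least $t^{19/20}$ normal steps. One of them does not probe, so $\lambda_{\min}(V_t)\ge\sqrt{t/2}$. With $M_t=\sum_{s<t}w_sz_s^\top$,
$$\hat\theta_t-\theta=(M_t-\theta)V_t^{-1}.\tag{11}$$
The second bound in (P4) now gives $\hat\theta_t-\theta\prec t^{-1/4}$.

*Stability.* W.o.p., $\|\hat K_s-K\|\le t^{-1/5}$ and $\|w_s\|\le\log t$ for all $s\in[t/2,t]$. By (P1), along any run $[s,s')$ of normal steps in this interval,
$$\|y_{s'}\|\le C\rho^{s'-s}\|y_s\|+C\log t.\tag{12}$$
A normal run that follows a trial starts with $\|y_s\|\le t$. By (12), its states stay below $Ct<t^2/4$, so it lasts through time $t$.

The first normal run in $[t/2,t]$ starts with $\|y_s\|\le t^2$. By (12), it either ends within $C$ steps or lasts through $t$. Non-normal runs have length at most $\sqrt t$ w.o.p. Hence all steps in $[3t/4,t]$ are normal w.o.p., and (12) gives $y_t\prec1$.

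It follows that $v_t-\xi_t\prec t^{-1/4}$. Together with the probe count, this gives $\mathcal D_t\prec t^{9/10}$. ∎

### Step 3: Proof of part (a)

Let $\bar y_{s,t}=\sum_{j=s}^{t-1}L^{t-1-j}Ew_j$. It is centered, independent of $\mathcal F_s$, and has covariance at most $\Sigma$. So for any $\mathcal F_s$-measurable $\Delta$,
$$\mathbb E\|K'[\Delta]\bar y_{s,t}\|_S^2\le\mathbb Eq(\Delta).\tag{13}$$

Suppose $k=0$ on $\mathcal C$. Lemmas 3 and 6 give $V_t/t-\Gamma\prec t^{-1/20}$. In particular, w.o.p. there is no probe at time $t$. Burkholder's inequality gives $M_t\prec t^{1/2}$. By (11), $\hat\theta_t-\theta\prec t^{-1/2}$, and hence $v_t\prec t^{-1/2}$.

Take $s=t-\lceil\sqrt t\rceil$ and $\Delta=M_s\Gamma^{-1}/t$. Since $M_{t-1}-M_s\prec t^{1/4}$, we have $\hat\theta_{t-1}-\theta=\Delta+O_\prec(t^{-11/20})$. Also $y_t-\bar y_{s,t}\prec t^{-1/2}$. Taylor expansion gives
$$v_t=K'[\Delta]\bar y_{s,t}+O_\prec(t^{-11/20}).$$
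By (13) and (P3),
$$\mathbb E\|v_t\|_S^2\le t^{-2}\operatorname{tr}\big(H\Gamma^{-1}\mathbb E[V_s-I]\Gamma^{-1}\big)+O(t^{-1.04})=\kappa/t+O(t^{-1.04}).$$
These terms sum to $\kappa\log T+O(1)$.

By Lemma 6, w.o.p. the test at $T_0$ does not switch. By Lemma 5, the remaining event contributes $O(1)$. Lemma 1(a) completes the proof of (a).

### Step 4: Proof of part (b) and the expectation bound in (c)

Suppose $k\ge1$ is constant on $\mathcal C$, and $\tau$ is either positive throughout $\mathcal C$ or zero throughout $\mathcal C$. This covers every singleton with $k\ge1$, and a small closed ball around any point in (b). Put $\tau_+=\tau$ in the first case and $\tau_+=1$ in the second. From here on, $\prec$ and w.o.p. refer to $T$.

Take $N$ from Lemma 2, and a basis $W$ of the range of $\Gamma$ with $W^\top\Gamma W=I$. Define
$$X=S^{-1}U^\top NN^\top US^{-1},\qquad\bar X=\bar S^{-1/2}\bar\Pi\bar S^{-1/2}.$$
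Then $\operatorname{tr}(SX)=k$ and $N^\top UXU^\top N=I$.

Lemma 6 gives $\bar\theta-\theta\prec T^{-1/10}$. The nonzero eigenvalues of $\Gamma$ are bounded below on $\mathcal C$. So w.o.p. the test switches and $\dim\mathcal V=k$. Spectral projectors are Lipschitz across a spectral gap, and $U^\top$ is injective on $\ker\Gamma$. Therefore
$$\bar X=X+O_\prec(T^{-1/10}),\qquad m=\sqrt{\tau_+T}+O_\prec(T^{2/5}).$$
For large $T$, all pulses fit in the first half of Phase II.

*The cost of exploration.* By Lemma 6, step $T_0-1$ is normal w.o.p. and $y_{T_0}\prec1$. Induction with (P1), as in (12), shows that w.o.p. all of Phase II is normal, with $y_t\prec1$. There $v_t=\xi_t+O_\prec(T^{-1/10})$. Including Phase I,
$$\sum_{t<T_1}\|v_t\|_S^2=m\operatorname{tr}(S\bar X)+O_\prec(T^{2/5})=k\sqrt{\tau_+T}+O_\prec(T^{2/5}).\tag{14}$$

*The information collected.* Sums over $t$ now range over Phase II. Let $\tilde V=I+\sum z_tz_t^\top$. Lemma 3 and (14) give
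$$W^\top\tilde VW=nI+O_\prec(T^{11/20}).\tag{15}$$

Since $N^\top\Gamma N=0$, we have $N^\top ZL^jE=0$ for all $j$. Put $G_0=N^\top U$ and $G_j=N^\top ZL^{j-1}B$ for $j\ge1$. Then
$$N^\top z_t=N^\top ZL^{t-T_0}y_{T_0}+\sum_{j=0}^{t-T_0}G_jv_{t-j}=\zeta'_t+\zeta''_t,\qquad\zeta'_t:=\sum_{j=0}^{t-T_0}G_j\xi_{t-j}.$$
Geometric decay of $G_j$ gives $\sum(\|\zeta'_t\|+\|\zeta'_t\|^2)\le Cm$ and $\sum\|\zeta''_t\|^2\prec T^{2/5}$.

The pulses are $g$ steps apart and end at least $n/2$ steps before $T_1$. Overlaps and truncated tails of their responses are thus exponentially small, and $\sum\zeta'_t\zeta_t'^\top=m\sum_{j\ge0}G_j\bar XG_j^\top+O(1)$. By Cauchy–Schwarz,
$$N^\top\tilde VN=\sqrt{\tau_+T}\,\Lambda+O_\prec(T^{9/20}),\qquad\Lambda:=\sum_{j\ge0}G_jXG_j^\top\succeq I.\tag{16}$$
Since $\max_t\|z_t\|\prec1$ in this phase,
$$\|W^\top\tilde VN\|\le C+C\max_t\|z_t\|\sum(\|\zeta'_t\|+\|\zeta''_t\|)\prec T^{1/2}.\tag{17}$$

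Define the deterministic invertible matrix
$$D=\big[\,n^{-1/2}W,\ \ (\tau_+T)^{-1/4}N\Lambda^{-1/2}\,\big].$$
Then $\|D\|\le CT^{-1/4}$, and (15)–(17) give
$$D^\top\tilde VD=I+O_\prec(T^{-1/20}).\tag{18}$$

*The cost of commitment.* Let $\tilde M=\sum w_tz_t^\top$ and $\Delta=\tilde MDD^\top$. Burkholder's inequality and (18) give $\tilde MD\prec1$. Therefore
$$\tilde\theta-\theta=(\tilde M-\theta)D(D^\top\tilde VD)^{-1}D^\top=\Delta+O_\prec(T^{-3/10}).\tag{19}$$
By (P3) and (18),
$$\mathbb Eq(\Delta)=\operatorname{tr}(HDD^\top)+O(T^{-0.54})=\frac{\operatorname{tr}(N^\top HN\Lambda^{-1})}{\sqrt{\tau_+T}}+O(T^{-0.54}).$$

As in Phase II, w.o.p. every step of Phase III is normal. There $y_t\prec1$ and $v_t\prec T^{-1/4}$. For $t\ge T_1+g$, we have $y_t-\bar y_{T_1,t}\prec T^{-1/4}$, so
$$v_t=K'[\Delta]\bar y_{T_1,t}+O_\prec(T^{-3/10}).$$
By (13), $\mathbb E\|v_t\|_S^2\le\mathbb Eq(\Delta)+O(T^{-0.54})$. The first $g$ steps of Phase III contribute $O(1)$. Adding (14) and applying Lemma 1(a),
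$$\mathbb E\,\mathrm{Reg}\le k\sqrt{\tau_+T}+\sqrt{T/\tau_+}\,\operatorname{tr}(N^\top HN\Lambda^{-1})+CT^{0.46}.$$

This is always $O(\sqrt T)$. Under the hypotheses of (b), $N^\top Z=0$, so $\Lambda=I$. Lemma 2 gives $N^\top HN=\tau I$. The two leading terms then sum to $2k\sqrt{\tau T}$.

### Step 5: The tail bound in part (c)

Fix $\theta$ and let $u\ge1$. Steps 3 and 4 show that $\mathcal D_T\prec\sqrt T$. By Lemma 3, w.o.p.,
$$\sum_{t<T}(\|y_t\|^2+\|a_t\|^2)\le CT.\tag{20}$$
Sum (4) and (5) over $t<T$. The telescoping term is at most $\|x_0\|_P^2$. Each remaining term is bounded below, outside an event of probability $Ce^{-u}+C_pT^{-p}$.

- **Control error.** If $k=0$, then $\sum\|v_t\|^2_S\prec1$. If $k\ge1$, apply the first bound of (P4) to each entry of $\tilde MD$, using (18). This gives $\|\tilde MD\|^2\le Cu$, so (19) gives $\|\tilde\theta-\theta\|^2\le Cu/\sqrt T$. With (14) and (20), $\sum\|v_t\|_S^2\le Cu\sqrt T$.
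- **The martingale in (4).** By (P4) and (20), it is at most $C\sqrt{uT}$.
- **The cross terms in (5).** Given $w^1$, their sum is a centered Gaussian. Its variance is at most $CT$ on the event (20), because the map $w^2\mapsto\tilde x$ is bounded on $\ell_2$. So the sum is at most $C\sqrt{uT}$.
- **The noise energy.** The sum $\sum(\|Ew_t\|_P^2+\|\tilde x_t\|^2_{\tilde Q})$ is a positive semidefinite quadratic form in standard Gaussians. It has trace at most $TJ$ and operator norm at most $C$. By (P4), it is at most $TJ+Cu\sqrt T$.

Hence $\mathrm{Reg}\le Cu\sqrt T$. Taking $u=\log(C/\delta)$ completes the proof. ∎

## E Proof of Theorem 3

The set of data is open. It is also connected, because scaling $A$ to zero preserves stabilizability, and every $B$ is allowed when $A=0$. By (6), $K=-R^{-1}B^\top PL$. Since $\operatorname{rank}B\le d_x^1+d_u^2$,
$$\operatorname{rank}K^{12}\le\varrho:=\min\{d_u^1,\ d_x^2,\ d_x^1+d_u^2\}.$$

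Consider the four conditions $\tau>0$, $H\ne0$, $\operatorname{rank}K^{12}=\varrho$ and $\Sigma\succ0$. Each says that a real analytic function of the data is nonzero. Each therefore holds outside a relatively closed null set, provided it holds at one point. We give such points.

**The conditions $\tau>0$ and $H\neq0$.** Take $A=I/2$, $B=0$, $Q=I$ and $R=I$. Then $P=\frac43I$ and $L=I/2$, so $\tau>0$. Any $\nu=(0,\eta)$ lies in $\ker Z^\top$, and (3) gives $\nu^\top H\nu=\tau\|\eta\|^2$.

**The rank condition.** Take $(A,B)=(sI,sB_0)$ with $B_0$ block diagonal. As $s\to0$, we have $K/s^2\to-R^{-1}B_0^\top Q$. Let $Q$ and $R^{-1}$ have identity diagonal blocks and small upper-right blocks $Q^{12}$ and $Y$. The upper-right block of $R^{-1}B_0^\top Q$ is then
$$(B_0^1)^\top Q^{12}+Y(B_0^2)^\top.$$
Since $B_0$ may be scaled up, these summands can be arbitrary matrices of ranks at most $d_x^1$ and $d_u^2$. Their sum can therefore have rank $\varrho$, and then so does $K^{12}$ for small $s\neq0$.

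**The condition $\Sigma\succ0$.** Take $A^1=I/2$, and let $A^2$ be a nilpotent shift with cyclic vector $b$. Take $B^1=\mathbf e_1\mathbf e_1^\top$, $B^2=s\,b\,\mathbf e_1^\top$ and $Q=I$. Let $R$ have identity diagonal blocks and $R^{21}=\mathbf e_1\mathbf e_1^\top/2$.

At $s=0$, (6) gives $K^{21}=-R^{21}K^{11}$. If the first row of $K^{11}$ vanished, then $K^{21}=0$ and $L^{11}=I/2$. Equation (6) would then force $\mathbf e_1^\top P^{11}=0$, contradicting $P\succeq I$. So the first row of $K^{21}$ is nonzero.

For small $s\ne0$, the range of $L^{21}=B^2K^{21}$ is therefore spanned by $b$, and $b$ is cyclic for $L^{22}$. Thus $(L,E)$ is controllable, which means $\Sigma\succ0$.

Finally, the four conditions are open. Where they all hold, $\ker\Gamma=\ker Z^\top$, and this kernel has the constant dimension $d_u^1-\varrho$. So $\theta$ is regular with the stated value of $k$. If $k=0$, then $H\succeq0$ and $H\neq0$ give $\kappa>0$. ∎
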